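\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dtr}{d_{\rm tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sampling from Tropical Gaussians\\ on the Space of Phylogenetic Trees Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that it is NP-hard to sample, even approximately, from the tropical Gaussian distribution centered at a given tree in the space of equidistant trees with $m$ leaves. Its normalizing constant is NP-hard to approximate within a factor $\exp(m^\theta)$ for every $\theta<1$. The same holds for the tropical Laplace distribution and for the uniform distribution on a tropical ball, although these balls are tropically convex. We also prove an unconditional stretched exponential lower bound on the mixing time of tropical Hit and Run. Finally, we describe an asymmetric variant that can be sampled exactly and whose normalizing constant is the same for every center.
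\end{abstract}

\section{Introduction}

A basic way to model variation around a phylogenetic tree $\mu$ is to give each tree a weight that decreases with its distance from $\mu$. To use such a model one has to sample from it or evaluate its normalizing constant. Markov chains such as Hit and Run (HAR) are the usual tools for both tasks.

In 1984, Smith analyzed HAR on bounded regions of Euclidean space \cite{Smith}. In 1991, Dyer, Frieze and Kannan approximated the volume of a convex body in randomized polynomial time \cite{DFK}, and in 2006 Lov\'asz and Vempala gave fast HAR algorithms for log-concave densities \cite{LV}. Also in 2006, Ardila and Klivans identified the space $\U_m$ of equidistant trees with a tropical linear space \cite{AK}. So $\U_m$ is tropically convex, and so are its balls in the tropical metric $\dtr$. In 2018, Monod et al.\ proposed distributions on tree space defined by the tropical distance to a central tree \cite{MLYK}. In 2022, Yoshida, Miura and Barnhill introduced HAR samplers that move along tropical line segments \cite{YMB}. They added a Metropolis--Hastings filter for the densities $\exp(-\dtr/\sigma)$ and $\exp(-\dtr^2/\sigma)$, and they gave a version of their sampler for $\U_m$. With Howe, they used it to estimate the normalizing constants in a kernel density estimator for gene trees \cite{YBMH}.

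One would like tropical convexity to make these tasks tractable, as ordinary convexity does. Gaubert and MacCaig showed that the volume of a general tropical polytope is NP-hard to approximate \cite{GM}, and this is the closest earlier result. Their instances encode an arbitrary matrix in the vertices of the polytope. They do not address the balls of $\U_m$, whose only parameters are one tree and one radius. The corresponding normalizing constants have a closed form in the ambient torus \cite{AYBG}, and they can be computed in polynomial time for the Robinson--Foulds metric \cite{BS}. For the Billera--Holmes--Vogtmann metric, numerical approximations are given in \cite{WYH}. For the tropical metric on $\U_m$ we know of no earlier polynomial time algorithm or hardness result.

We settle this case by showing that a tropical ball can contain many coexisting phases. The argument has three steps. (1) A clade with many cherries of a critical height has two phases, and it acts as a Boolean variable. (2) The volume above the root essentially factorizes, so that these variables are independent. (3) Extra leaves attached to one clade at the height of another make the two variables repel each other. In this way the branch lengths of a single tree encode an arbitrary graph. We obtain the following result, stated precisely as Theorem~\ref{thm:main}.

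\begin{theorem*}
Fix $0<\theta<1$. Consider the tropical Gaussian distribution, the tropical Laplace distribution, or the uniform distribution on a tropical ball, centered at a given binary tree in $\U_m$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm samples even the tree topology within total variation distance $\theta$. It is NP-hard to approximate the normalizing constant within a factor $\exp(m^\theta)$.
\end{theorem*}

An approximation within a factor $\exp(O(m\log m))$ is trivial, so the range of $\theta$ is essentially the best possible. The same phases show that tropical HAR mixes slowly, with no complexity assumption. On the positive side, the difficulty disappears if one uses the asymmetric tropical distance together with a suitably weighted volume.

Two ideas in the proof come from elsewhere. Coexisting phases serve as Boolean variables in hardness proofs for spin systems, for example those of Sly \cite{Sly} and of Goldberg and Jerrum \cite{GJ}. The coding of a tree by the heights between consecutive leaves is the one behind coalescent point processes \cite{Pop}.

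Section~\ref{sec:basics} gives the definitions and two elementary lemmas. Section~\ref{sec:encode} encodes a graph in a tree and computes the volume of each phase. Section~\ref{sec:hard} proves the main theorem and the lower bound for HAR. Section~\ref{sec:asym} treats the asymmetric distance.

\section{Tropical Basics}\label{sec:basics}

Let $e=\binom m2$, and index the coordinates of $\R^e$ by the pairs in $[m]=\{1,\dots,m\}$.

\begin{definition}[Tropical Metric and Line Segment]
For $u,v\in\R^e/\R{\bf 1}$, let
\[
\dtr(u,v)=\max(u-v)-\min(u-v).
\]
The \emph{tropical line segment} between $u$ and $v$ consists of the coordinatewise maxima $\max(u+\ell{\bf 1},v)$ for $\ell\in\R$.
\end{definition}

\begin{definition}[Space of Ultrametrics]
Let $\widetilde\U_m$ be the set of $u\in\R^e$ such that $\max\{u_{xy},u_{xz},u_{yz}\}$ is attained at least twice for all distinct $x,y,z$. Let $\U_m$ be its image in $\R^e/\R{\bf 1}$.
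\end{definition}

A point $u\in\widetilde\U_m$ is a rooted tree with leaf set $[m]$ whose internal nodes have heights that increase toward the root. The leaves $x$ and $y$ are \emph{joined} at height $u_{xy}$. We allow negative heights and place the leaves at $-\infty$. Adding a large constant gives an ordinary equidistant tree. A \emph{cherry} is a pair of leaves that are the only children of a node.

\begin{definition}[Volume]
On the cone of each binary topology we use Lebesgue measure in the $m-1$ node heights. On $\U_m$ we do the same with the height of the root fixed. We write $\vol$ for both measures.
\end{definition}

The node heights embed each cone of $\U_m$ isometrically in $\R^{m-1}/\R{\bf 1}$. So this volume is the Hausdorff measure of $\dtr$, up to a constant depending on $m$.

\begin{definition}[The Three Distributions]
For $\sigma>0$, let
\[
f_1(r)=\exp(-r/\sigma),\qquad f_2(r)=\exp(-r^2/\sigma),\qquad f_\infty(r)={\bf 1}[r\le\sigma].
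\]
For a center $\mu$, let $Z_p=\int_{\U_m}f_p(\dtr(\mu,u))\,du$, and let $\pi_p$ have density $f_p(\dtr(\mu,u))/Z_p$. We call $\pi_1$ the \emph{tropical Laplace} distribution and $\pi_2$ the \emph{tropical Gaussian}. The distribution $\pi_\infty$ is uniform on the ball $B_\sigma(\mu)=\{u\in\U_m:\dtr(\mu,u)\le\sigma\}$.
\end{definition}

Most of our work is done in the \emph{box}
\[
Q_r(\mu)=\{u\in\widetilde\U_m:\ \mu\le u\le\mu+r{\bf 1}\}.
\]

\begin{lemma}\label{lm:box}
For $r,\lambda>0$ and measurable $\varphi\ge0$ on $\U_m$,
\[
\frac1r\int_{Q_r(\mu)}\varphi\ \le\ \int_{B_r(\mu)}\varphi\ \le\ \frac1\lambda\int_{Q_{r+\lambda}(\mu)}\varphi .
\]
Moreover, $r^{m-1}/(m-1)!\le\vol Q_r(\mu)\le(2m)^mr^{m-1}$.
\end{lemma}

\begin{proof}
The numbers $\ell$ with $u+\ell{\bf 1}\in Q_r(\mu)$ form an interval of length $(r-\dtr(\mu,u))_+$. This gives the first claim. There are at most $(2m)^m$ binary topologies, and in each of them every height is confined to an interval of length $r$. For the lower bound, resolve $\mu$ into a binary tree using edges of length zero. List its nodes with children before parents, and raise them by any amounts $0<x_1<\dots<x_{m-1}<r$.
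\end{proof}

Cutting a tree at a given height produces a forest below that height, and above it a tree whose leaves are the components of the forest. Volume is the product of the volumes of these two parts. Define the \emph{planar volume} by multiplying the volume by $2$ for each internal node. It has the same product property.

\begin{lemma}\label{lm:gaps}
Order $k$ leaves as $x_1,\dots,x_k$, give heights $h_1,\dots,h_{k-1}$ to the \emph{gaps} between consecutive leaves, and put $u_{x_ax_b}=\max(h_a,\dots,h_{b-1})$ for $a<b$. This map carries the product of counting measure on orderings and Lebesgue measure on heights to planar volume. If exactly $l-1$ gaps are marked as \emph{cuts} instead of receiving heights, it gives $l!$ times the planar volume on forests with $l$ trees.
\end{lemma}

\begin{proof}
Almost everywhere the heights are distinct. The highest gap is then the root, and by recursion the data are a binary tree together with an order of the two children of each node. For a forest, the data also order its trees.
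\end{proof}

\begin{example}
If $\mu$ is the star tree, Lemma~\ref{lm:gaps} gives $\vol Q_r(\mu)=2^{1-m}m!\,r^{m-1}$. If $\mu$ is binary and its internal edges are longer than $r$, then $\vol Q_r(\mu)=r^{m-1}$. Since $\vol B_r=\frac{d}{dr}\vol Q_r$, the two balls differ in volume by the factor $2^{1-m}m!$. The same ratio holds for $Z_1$ and $Z_2$ in the limit of long edges. The experiments in \cite{YBMH} suggested that $Z_1$ is independent of the center, but for this volume it is not.
\end{example}

\section{Encoding a Graph in a Tree}\label{sec:encode}

Let $H$ be a graph on $[n]$ with independence number $\alpha(H)$. We write its edges as $jk$ with $j<k$. We assume that $n$ is sufficiently large. The constants in $O(\cdot)$ are absolute, $c$ denotes a positive absolute constant that may change from line to line, and $X\ll Y$ means that $X/Y\to0$ as $n\to\infty$.

\subsection{The Center}

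Put $N=n^3$, $P=N^{100}$ and
\[
K=\frac PN,\qquad \Delta=\frac P{N^3},\qquad R=\frac P{N^7},\qquad \gamma=\frac P{400N^9},\qquad \Err=\frac{n^2P}{N^{10}} .
\]
Our tree will have $m=n(P+2K)+R|E(H)|\le N^{101}$ leaves, and we put $\eta=m^{-3}$. One vertex of an independent set will be worth $\gamma$ in the logarithm of the volume, and $\Err$ will bound the errors. The scales satisfy
\begin{equation}\label{eq:scales}
n^2\log m+n\sqrt P\ \ll\ \Err\ \ll\ \gamma\ \ll\ n^2R\log m\ \ll\ P/N^6=\Delta^2/P .
\end{equation}
For $j\in[n]$, put
\[
\delta_j=\frac1{2(n+1-j)},\qquad \tau_j=1-\delta_j,\qquad \omega_j=\tau_j+\frac12 .
\]
Thus $0<\delta_j\le\frac12$ and $\delta_{j+1}-\delta_j\ge1/(2n^2)$.

The two phases will come from the sequence
\[
A_t=\binom Kt(2t)!\,(P+K-t)!,\qquad 0\le t\le K .
\]
Let $\zeta_*=\min_{1\le t\le K}(A_0/A_t)^{1/t}$, let $t_*$ attain the minimum, and put $G(t)=\log(A_t\zeta_*^t/A_0)$. Then $G\le0$ and $G(0)=G(t_*)=0$.

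\begin{lemma}\label{lm:wells}
We have $t_*>K/3$ and $P/(4K^2)\le\zeta_*\le4P/K^2$. If $t\ge\Delta$ and $|t-t_*|\ge\Delta$, then $G(t)\le-\Delta^2/(72K)$.
\end{lemma}

\begin{proof}
We have $G(t+1)-G(t)=\log\zeta_*+D(t)$, where
\[
D(t)=\log\frac{2(K-t)(2t+1)}{P+K-t},\qquad 0\le t\le K-1 .
\]
The function $D$ is strictly increasing on $[0,K/3]$. If $t_*\le K/3$, then every increment of $G$ before $t_*$ is smaller than $G(t_*+1)-G(t_*)\le0$. This contradicts $G(t_*)=G(0)$.

The inequality $G(t_*)\ge G(t_*-1)$ gives $\zeta_*\ge P/(4K^2)$. The inequality $G(K)\le0$ gives $(2K)!\,\zeta_*^K\le(2P)^K$. With $k!\ge k^k\exp(-k)$, this yields $\zeta_*\le4P/K^2$.

Next, $D''(t)\le-4/(2t+1)^2\le-1/K^2$. So the third divided differences of $G$ at consecutive integers are at most $-1/(6K^2)$. The same bound holds at any four distinct integers, since such a divided difference is a convex combination of those at consecutive integers. Let $t'=t_*\pm1$ lie on the same side of $t_*$ as $t$. Interpolation at $0,t_*,t'$ gives
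\[
G(t)=G(t')\,\frac{t(t-t_*)}{t'(t'-t_*)}+G[0,t_*,t',t]\;t(t-t_*)(t-t')\le-\frac{t(t-t_*)^2}{12K^2}.
\]
Both $t$ and $|t-t_*|$ are at least $\Delta$, and one of them is at least $K/6$.
\end{proof}

For $j<k$ and $s\in\{0,1\}$, put
\[
a_{jk}=\frac{\tau_k(1+\tau_k)}{\omega_j}\in[\tfrac12,2],\qquad b_j=\frac1{4\omega_j}\in[\tfrac16,\tfrac14],\qquad M_s=P+K-st_* .
\]
For a vector $s\in\{0,1\}^n$, which we identify with a set of vertices, define
\begin{gather*}
\Psi(s)=R\sum_{jk\in E(H)}\log\big(a_{jk}M_{s_j}+b_kM_{s_k}\big),\\
h_j=\gamma+\Psi(0)-\Psi(\{j\}),\qquad U(s)=\Psi(s)-\Psi(0)+\sum_jh_js_j .
\end{gather*}
Since $M_1/M_0=1+O(1/N)$, we have $h_j=O(nR/N)$ and $U(s)=O(n^2R)$.

\begin{lemma}\label{lm:energy}
If $s$ is independent, then $U(s)=\gamma|s|$. If $s$ is not a maximum independent set, then $U(s)\le\gamma(\alpha(H)-1)$.
\end{lemma}

\begin{proof}
Write each term of $\Psi$ as a multilinear polynomial in $s_j$ and $s_k$. This gives $U(s)=\gamma|s|-R\sum_{jk\in E(H)}J_{jk}s_js_k$, where
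\[
J_{jk}=\log\Big(1+\frac{a_{jk}b_k}{(a_{jk}+b_k)^2}\cdot\frac{t_*^2}{M_0M_1}\Big)\ge\frac1{200N^2}.
\]
Here we used $t_*>K/3$ and the fact that the first fraction is at least $12/169$. So $RJ_{jk}\ge2\gamma$. If $s$ spans $l\ge1$ edges, then $|s|\le\alpha(H)+l$, and hence $U(s)\le\gamma(\alpha(H)-l)$.
\end{proof}

Let $\eps_j$ be a rational number within $\eta$ of $\big(2\omega_j\zeta_*\exp(h_j/t_*)\big)^{1/2}$. By Lemma~\ref{lm:wells}, $\eps_j$ is of order $\sqrt P/K=N^{-49}$.

\begin{definition}[The Tree $\mu_H$]
For each $j\in[n]$, build a clade $C_j$ as follows.
\begin{enumerate}
\item Take a node at height $-\tau_j$ whose children are $P$ single leaves and $K$ cherries. Each cherry has height $-\tau_j-1+\eps_j$. These $P+2K$ leaves have \emph{type} $j$.
\item For each edge $jk$, in increasing order of $k$, add a node at height $-\tau_k$. Its children are the clade built so far and $R$ new leaves. These leaves are the \emph{probes} of $jk$, and they have type $k$.
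\end{enumerate}
The tree $\mu_H$ has its root at height $0$, with children $C_1,\dots,C_n$.
\end{definition}

This tree can be computed from $H$ in polynomial time. For the rest of the section we fix $r$ with $|r-1|\le\eta$ and write
\[
Q_r=Q_r(\mu_H),\qquad \delta_j'=\delta_j+r-1,\qquad \eps_j'=\eps_j+r-1 .
\]

\subsection{The Volume above the Root}

Cut a tree $u\in Q_r$ at height $0$. Leaves of different clades cannot be joined below $0$, so we get a forest $F_j$ on the leaves of each $C_j$. There are two conditions on $F_j$. No pair is joined below its height in $\mu_H$, and every cherry of $C_j$ is joined by the height $-\tau_j+\eps_j'$.

Define the \emph{type} of a tree of $F_j$ to be the least type of its leaves. For each node of $C_j$ at a height $-\tau_k$, call the trees of $F_j$ of type at most $k$ a \emph{group} with \emph{deadline} $\delta_k'$. There are at most $n^2$ groups. The conditions above height $0$ are that each group is joined by its deadline and that everything is joined by the height $r$.

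\begin{lemma}\label{lm:top}
Given $F_1,\dots,F_n$, the planar volume of the possible trees above height $0$ is
\[
V=\exp\big(O(n^2\log m)\big)\int_{0<y_1<\dots<y_n}\ \prod_Ty_{{\rm type}(T)}\ \exp\Big(-2\sum_jy_j\Big)\,dy,
\]
where $T$ runs over the trees of all the forests.
\end{lemma}

\begin{proof}
Substitute $y_j=x_1+\dots+x_j$, so that $2\sum_jy_j=\sum_ix_i/\delta_i$. Expand the product and use $\int_0^\infty x^k\exp(-x/\delta)\,dx=k!\,\delta^{k+1}$. The integral becomes $\delta_1\cdots\delta_n\,S$, where
\[
S=\sum\ \prod_T\delta_{a(T)} .
\]
This sum runs over the orderings of the trees, together with the labelings $a(T)\in\{1,\dots,{\rm type}(T)\}$ that are nondecreasing along the ordering.

By Lemma~\ref{lm:gaps}, $V$ is the sum over all orderings of the product of the gap weights. The weight of a gap is the least deadline of a group with members on both sides of it, or $r$ if there is no such group. Replacing $\delta_j'$ by $\delta_j$ and $r$ by $1$ changes $V$ by a bounded factor, so we do this. It remains to compare $V$ with $S$.

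Take a term of $S$, and consider the gap just before a tree $T$. A group with deadline $\delta_k$ that crosses this gap has a member $T'$ at or after $T$. Then $a(T)\le a(T')\le{\rm type}(T')\le k$. So the gap has weight at least $\delta_{a(T)}$. Each ordering has at most $(m+1)^n$ labelings, and therefore $S\le(m+1)^nV$.

Conversely, take an ordering. The \emph{span} of a group is the interval from its first member to its last. Let $a(T)$ be the least $k$ such that $T$ lies in the span of a group with deadline $\delta_k$. Then $a(T)\le{\rm type}(T)$. Break the ordering at both ends of every span. This leaves $O(n^2)$ pieces. On each piece $a$ is constant, and every gap inside the piece has weight $\delta_a$. So the weight of the ordering is at most $\delta_1^{-O(n^2)}\prod_T\delta_{a(T)}$. Sorting the pieces by $a$ produces a term of $S$. Each term arises from at most $m^{O(n^2)}$ orderings, because an ordering is recovered by listing the endpoints of its pieces. Hence $V\le m^{O(n^2)}S$.
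\end{proof}

Apart from the condition $y_1<\dots<y_n$, the integral in Lemma~\ref{lm:top} is a product over the types. So we can study one clade at a time.

\subsection{The Two Phases of a Clade}

Let $F_j^\circ$ be the forest obtained from $F_j$ by deleting the probes. Consider the measure on pairs $(F_j^\circ,y_j)$ given by planar volume times $4y_j^l\exp(-2y_j)\,dy_j$, where $l$ is the number of trees. The integral over $y_j>0$ is $l!\,2^{-(l-1)}$. By Lemma~\ref{lm:gaps}, this measure is the image of the following measure $\nu_j$ on \emph{configurations}.

\begin{enumerate}
\item Declare each cherry of $C_j$ \emph{early} or \emph{late}. An early cherry is joined below $-\tau_j$, with total weight $2(1-\eps_j)$. A late cherry still consists of two lineages at height $-\tau_j$.
\item Order the lineages present at height $-\tau_j$. A gap is \emph{covered} if it separates the two leaves of some late cherry, and it is \emph{free} otherwise.
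\item Give each covered gap a height in $(-\tau_j,-\tau_j+\eps_j')$, with total weight $\eps_j'$. Give each free gap a height in $(-\tau_j,0)$, or make it a cut with weight $\frac12$. So a free gap has total weight $\omega_j$.
\item Draw $y_j$ from the Gamma distribution with rate $2$ whose shape is the number of cuts plus $2$.
\end{enumerate}

A \emph{run} is a maximal interval of at least two lineages in which all gaps are covered. Each late cherry lies in one run. A run is \emph{large} if it contains more than $K/40$ late cherries, and it is \emph{small} otherwise. A \emph{passenger} is a single leaf or an early cherry that lies in a run. Let $t$ be the number of late cherries in large runs. Let $x$ be the number of late cherries in small runs plus the number of passengers. Put
\[
W_j=2^K\omega_j^{P+K-1}(P+K)!\,.
\]

\begin{lemma}\label{lm:count}
For $0\le k\le K$ and $s\in\{0,1\}$,
\begin{align*}
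\int_{\{t=k\}}2^x\,d\nu_j&\le W_j\exp\big(G(k)+h_jk/t_*+O(\sqrt P)\big),\\
\nu_j(t=st_*,\ x=0)&\ge W_j\exp\big(sh_j-O(\sqrt P)\big).
\end{align*}
\end{lemma}

\begin{proof}
We drop the index $j$. Put $\zeta=\eps'^2/(2\omega)$. By the choice of $\eps$, we have $\zeta=\zeta_*\exp(h/t_*+O(1/K))\le5P/K^2$. An ordering with $i$ late cherries, $b$ runs and $z$ passengers has $2i-b+z$ covered gaps and $P+K-i-z+b-1$ free gaps. Its weight is therefore
\begin{equation}\label{eq:weight}
2^K\omega^{P+K-1}\,(1-\eps)^{K-i}\,\zeta^i\,(\omega/\eps')^b\,(\eps'/\omega)^z .
\end{equation}
Note that $K\eps$ and $K\eps'$ are $O(\sqrt P)$.

For the lower bound with $s=0$, make all cherries early. For $s=1$, choose $t_*$ late cherries and place their leaves first, with the two outermost ones belonging to the same cherry. They form one large run, and there are $A_{t_*}/(2t_*-1)$ such choices and orderings. Now use \eqref{eq:weight} and $G(t_*)=0$.

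For the upper bound, fix the set of late cherries and its partition into runs, with sizes $i_1,\dots,i_b$ and sum $i$. The ordering is determined by the following data:
\begin{itemize}
\item the relative order of the other $P+K-i$ lineages;
\item the order of the late leaves within each run;
\item the number of passengers in each of the at most $2K$ spaces between consecutive late leaves of a run;
\item the position of each run after every run is contracted to a point, with at most $P+K$ choices for each.
\end{itemize}
The sum of $(2\eps'/\omega)^z$ over the third item is at most $(1-2\eps'/\omega)^{-2K}=\exp(O(\sqrt P))$. Also $(P+K-i)!\le(P+K-k)!\,P^{-(i-k)}$. Put $X=(P+K)\omega/\eps'=O(K\sqrt P)$. The contribution of our partition to the integral is then at most
\[
\exp(O(\sqrt P))\,2^K\omega^{P+K-1}(P+K-k)!\prod_{l\ \rm large}X(2i_l)!\,\zeta^{i_l}\prod_{l\ \rm small}X(2i_l)!\Big(\frac{2\zeta}P\Big)^{i_l}.
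\]
The sum of the last product over all families of small sets of cherries is at most
\[
\exp\Big(X\sum_{1\le a\le K/40}\binom Ka(2a)!\Big(\frac{2\zeta}P\Big)^a\Big)\le\exp\Big(X\sum_{1\le a\le K/40}\Big(\frac{20a}K\Big)^a\Big).
\]
Since $(20a/K)^a\le2^{1-a}\cdot20a/K$ in this range, the bound is $\exp(O(X/K))=\exp(O(\sqrt P))$.

There are fewer than $40$ large runs, so there are $m^{O(1)}$ choices for their sizes. Given the sizes, which sum to $k$, there are at most $\binom Kkk!/\prod_li_l!$ choices for their cherries. Moreover $\prod_l(2i_l)!/i_l!\le(2k)!/k!$, by repeated use of $\binom{a+a'}a\le\binom{2a+2a'}{2a}$. So the product over large runs sums to at most $m^{O(1)}\binom Kk(2k)!\,\zeta^k$. Altogether we obtain $\exp(O(\sqrt P))\,2^K\omega^{P+K-1}A_k\zeta^k$, which is the claim.
\end{proof}

For $k>j$, let $\Lambda_{jk}$ be twice the total branch length of $F_j^\circ$ between the heights $-\tau_k$ and $0$. We say that a configuration is in \emph{phase} $s\in\{0,1\}$ if
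\[
|t-st_*|\le\Delta,\qquad x\le\Delta,\qquad |y_j-b_jM_s|\le10\Delta,
\]
and $|\Lambda_{jk}-a_{jk}M_s|\le10\Delta$ for all $k>j$.

\begin{lemma}\label{lm:phases}
The configurations in phase $s$ have $\nu_j$-measure $W_j\exp(sh_j+O(\Err/n))$. Those in neither phase have measure at most $W_j\exp(-cP/N^6)$.
\end{lemma}

\begin{proof}
We always have $|h_jt/t_*|\le3|h_j|\ll P/N^6$. So Lemmas~\ref{lm:wells} and~\ref{lm:count} show that the configurations with $x>\Delta$, or with $t$ farther than $\Delta$ from both $0$ and $t_*$, have measure at most $W_j\exp(-cP/N^6)$.

Now fix the late cherries and an ordering with $|t-st_*|\le\Delta$ and $x\le\Delta$. The number $M$ of free gaps satisfies $|M-M_s|\le2\Delta+40$. Conditionally on these choices, the free gaps are independent and identically distributed. Each is a cut with probability $1/(2\omega_j)$, so $y_j$ has mean $b_jM+1$.

Assign the height $0$ to cuts. The number of lineages at a given negative height above $-\tau_j$ is one more than the number of gaps above that height. Covered gaps lie below $-\tau_k$, because $\eps_j'\ll n^{-2}$. Hence
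\[
\Lambda_{jk}=2\tau_k+2\sum_{\text{free gaps}}(\text{height}+\tau_k)_+ ,
\]
which has mean $a_{jk}M+2\tau_k$. By Hoeffding's inequality and the Chernoff bound for the Gamma distribution, the conditions on $y_j$ and the $\Lambda_{jk}$ fail with conditional probability at most $\exp(-c\Delta^2/P)$. This proves the second claim. The first then follows from Lemma~\ref{lm:count}, because $G\le0$ and $\sqrt P+|h_j|\Delta/t_*=O(\Err/n)$.
\end{proof}

\subsection{The Volume of Each Phase}

We now put the probes back, and we read the phases from the tree topology. A cherry of $\mu_H$ is \emph{broken} in $u$ if it is not a cherry of $u$. For $s\in\{0,1\}^n$, let $\mathcal T_s$ be the set of trees in which, for every $j$, the number of broken cherries of $C_j$ is within $3\Delta$ of $s_jt_*$. These sets are disjoint. We say that $C_j$ is \emph{condensed} in $u\in Q_r$ if one tree of the forest below $-\tau_j+\eps_j'$ contains more than $K/40$ late cherries of $C_j$. Put
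\[
\Theta=\sum_j\log W_j+\Psi(0)-(m-1)\log2 .
\]
Then $\Theta\ge-m$, and $\Theta$ can be computed to within $1$ in polynomial time.

\begin{proposition}\label{prop:box}
Uniformly for $|r-1|\le\eta$ and $s\in\{0,1\}^n$,
\[
\vol(Q_r\cap\mathcal T_s)=\exp\big(\Theta+U(s)+O(\Err)\big).
\]
Outside a set of volume at most $\exp(\Theta-cP/N^6)$, every $u\in Q_r$ lies in some $\mathcal T_s$ and has $C_j$ condensed whenever $s_j=1$.
\end{proposition}

\begin{proof}
Fix $y$ and the forests $F_j^\circ$. We integrate $\prod_Ty_{{\rm type}(T)}$ over the positions of the probes, inserting them one at a time in increasing order of type. A probe of $jk$ may form a new tree, which contributes $y_k$. Otherwise it is attached to the current forest of $C_j$ at a height in $(-\tau_k,0)$, and no type changes. The planar volume of these attachments is between $\Lambda_{jk}$ and $\Lambda_{jk}+2nR$, since each earlier probe adds length at most $1$. So the probes contribute a factor $\Pi$ with
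\[
\prod_{jk\in E(H)}(\Lambda_{jk}+y_k)^R\ \le\ \Pi\ \le\prod_{jk\in E(H)}(\Lambda_{jk}+y_k+2nR)^R .
\]
Let $\nu=\nu_1\times\dots\times\nu_n$. For any event $S$ determined by the forests $F_j^\circ$, Lemma~\ref{lm:top} gives
\begin{equation}\label{eq:master}
\vol(Q_r\cap S)=\exp\big(O(n^2\log m)\big)\,2^{1-m}\int_S{\bf 1}[y_1<\dots<y_n]\ \Pi\ d\nu .
\end{equation}

Suppose that each $C_j$ is in phase $s_j$. Then $y_j=b_jP(1+O(1/N))$. Since $b_{j+1}-b_j\ge c/n^2$ and $N=n^3$, the condition $y_1<\dots<y_n$ holds automatically. Each probe of $jk$ contributes $(a_{jk}M_{s_j}+b_kM_{s_k})(1+O(N^{-3}))$, so $\Pi=\exp(\Psi(s)+O(\Err))$. By Lemma~\ref{lm:phases}, these configurations contribute $\exp(\Theta+U(s)+O(\Err))$ to \eqref{eq:master}.

Next consider the configurations in which some clade is in neither phase. By Lemma~\ref{lm:phases} and \eqref{eq:scales}, their measure is at most $\exp(-cP/N^6)\prod_jW_j$. The total mass of $\nu$ is at most $\exp(O(n^2R))\prod_jW_j$. Given the forests, $\sum_jy_j$ has a Gamma distribution of shape at most $2m$. Since $\Pi\le(4m+\sum_jy_j)^{n^2R}$, the conditional mean of $\Pi^2$ is at most $\exp(O(n^2R\log m))$. By the Cauchy--Schwarz inequality and \eqref{eq:scales}, these configurations contribute at most $\exp(\Theta-cP/N^6)$.

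Let $S_s$ be the event that, for all $j$, the number of late cherries of $C_j$ is within $2\Delta$ of $s_jt_*$, and $C_j$ is condensed if $s_j=1$. These events are disjoint. A configuration with phases $s$ lies in $S_s$, since each run is contained in one tree of the forest below $-\tau_j+\eps_j'$. This proves the proposition with $S_s$ in place of $\mathcal T_s$.

It remains to compare late and broken cherries. Every broken cherry is late. Take $u$ uniform in $Q_r$, and condition on its topology and on all heights except those of the unbroken cherries of $C_j$. These heights are then independent. Each is uniform on an interval that contains $[-\tau_j-1+\eps_j,-\tau_j]$ and extends at most $\eps_j'$ beyond it. So the probability that more than $\Delta$ unbroken cherries of $C_j$ are late is at most
\[
\binom K\Delta(2\eps_j')^\Delta\le(6K\eps_j'/\Delta)^\Delta\le\exp(-\Delta).
\]
Since $\vol Q_r\le\exp(\Theta+O(n^2R))$, these trees can be added to the exceptional set. Outside that set, $S_s$ and $\mathcal T_s$ coincide.
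\end{proof}

\section{Hardness of Sampling from the Space of Ultrametrics}\label{sec:hard}

\subsection{From Boxes to Tropical Gaussians}

The distributions $\pi_1$ and $\pi_2$ are mixtures of balls of all radii. We add leaves to the center so that only radii very close to $1$ matter.

Let $\mu'$ be a tree with $m$ leaves and heights at most $1$. Let $q\ge1$ be an integer, and put $L=qm^8$. Form a tree $\mu^+$ with $L$ leaves from $q$ copies of $\mu'$ and $L-qm$ single leaves, by joining these pieces one after another at the heights $4L,8L,12L,\dots$. For $r\le2L$ the new nodes move independently of everything else, so
\begin{equation}\label{eq:product}
Q_r(\mu^+)\cong Q_r(\mu')^q\times[0,r]^{L-1-q(m-1)} .
\end{equation}
Take $\sigma=p/(L-1)$ for $p\in\{1,2\}$, and $\sigma=1$ for $p=\infty$.

\begin{lemma}\label{lm:transfer}
Let $\varphi:\U_L\to[0,1]$ be measurable, and put $g(r)=r^{-(L-1)}\int_{Q_r(\mu^+)}\varphi$. Then
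\[
g(1)\le\frac1{f_p(1)}\int_{\U_L}\varphi(u)f_p(\dtr(\mu^+,u))\,du\le9L^2\Big(\sup_{|r-1|\le\eta/2}g(r)+\exp(-cqm^2)\Big).
\]
\end{lemma}

\begin{proof}
The lower bound follows from Lemma~\ref{lm:box}, since $f_p\ge f_p(1)$ on $[0,1]$. The upper bound for $p=\infty$ follows from the same lemma with $\lambda=1/L$.

Let $p\in\{1,2\}$ and $\psi(r)=r-1-\log r$. Then $-f_p'(r)=(L-1)r^{p-1}f_p(r)$. Since $(r^p-1)/p\ge r-1$, we also have $r^{L-1}f_p(r)\le f_p(1)\exp(-(L-1)\psi(r))$. Write the integral as $\int_0^\infty(-f_p'(r))\int_{B_r(\mu^+)}\varphi\,dr$, and apply Lemma~\ref{lm:box} with $\lambda=r/L$. The middle expression in the statement is then at most
\[
3L^2\int_0^\infty r^{p-2}\exp(-(L-1)\psi(r))\,g(r+r/L)\,dr .
\]
The function $r^{p-2}\exp(-\psi(r))=r^{p-1}\exp(1-r)$ has integral less than $3$. So it suffices to bound $\exp(-(L-2)\psi(r))\,g(r+r/L)$.

If $|r-1|\le\eta/4$, this is at most the supremum in the statement. For the other $r\le L$, Lemma~\ref{lm:box} and \eqref{eq:product} give $g\le(2m)^{qm}$, while $(L-2)\psi(r)\ge cL\eta^2=cqm^2$. For $r>L$, we have $g\le(2L)^L$ and $(L-2)\psi(r)\ge L^2/2$.
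\end{proof}

\subsection{NP-Hardness}

\begin{theorem}\label{thm:main}
Fix $p\in\{1,2,\infty\}$ and $0<\theta<1$. The input is a binary equidistant tree with $L$ leaves and rational heights, which is the center, and a rational number $\sigma>0$.
\begin{enumerate}
\item It is NP-hard to approximate $Z_p$ within a factor $\exp(L^\theta)$.
\item Suppose that a randomized polynomial time algorithm outputs a tree topology whose law is within total variation distance $\theta$ of the law of the topology under $\pi_p$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We reduce from the maximum independent set problem \cite{Karp}. Given $H$, choose a binary tree $\mu'$ with rational heights and $\mu_H\le\mu'\le\mu_H+\frac\eta2{\bf 1}$, as in the proof of Lemma~\ref{lm:box}. Then
\[
Q_{r-\eta/2}(\mu_H)+\tfrac\eta2{\bf 1}\ \subseteq\ Q_r(\mu')\ \subseteq\ Q_{r+\eta/2}(\mu_H).
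\]
Call a tree \emph{good} if it lies in $\mathcal T_s$ for a maximum independent set $s$, and \emph{bad} otherwise. This depends only on its topology. By Proposition~\ref{prop:box} and Lemma~\ref{lm:energy}, for $|r-1|\le\eta/2$ we have
\begin{align*}
\vol Q_r(\mu')&=\exp\big(\Theta+\gamma\alpha(H)+O(\Err)\big),\\
\vol\{u\in Q_r(\mu'):u\text{ is bad}\}&\le\exp\big(\Theta+\gamma\alpha(H)-\gamma+O(\Err)\big).
\end{align*}

Let $q$ be a fixed power of $m$, large enough that $q\ge L^\theta$, and form $\mu^+$ and $\sigma$. The tree $\mu^+$ is binary and has size polynomial in $n$. Adding a constant makes its heights positive without changing $\pi_p$ or $Z_p$. Note that $r^{m-1}=1+o(1)$ for $|r-1|\le\eta/2$. So Lemma~\ref{lm:transfer} with $\varphi=1$ and \eqref{eq:product} give
\[
\log Z_p=\log f_p(1)+q\big(\Theta+\gamma\alpha(H)+O(\Err)\big).
\]
Since $1\le\Err\ll\gamma$, an estimate of $\log Z_p$ within $L^\theta\le q$ determines $\alpha(H)$. This proves the first claim.

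Now let $\varphi$ indicate that the restrictions of $u$ to the $q$ copies are all bad. Lemma~\ref{lm:transfer} shows that this event has $\pi_p$-probability at most $\exp(-q\gamma/2)$. So, with probability at least $(1-\theta)/2$, some restriction of the output of the algorithm is good. For each restriction, count the broken cherries to find the vector $s$ for which it lies in $\mathcal T_s$, if there is one. Return the largest of these sets that is independent. This finds a maximum independent set with constant probability, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{remark}
Lemma~\ref{lm:box} with $\lambda=r/L$ determines the volume of every ball in $\U_L$, and hence $Z_p$, within a factor $\exp(O(L\log L))$ without looking at the center. So the first claim cannot be extended to any $\theta>1$ unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\subsection{Slow Mixing of Hit and Run}

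\begin{definition}[HAR Chain]
A \emph{HAR chain} on $\U_L$ is a Markov chain with steps of the following form. At the tree $u$, draw a random tropical line segment $\Gamma(u)$ by a rule that commutes, in distribution, with relabeling the leaves. Then stay at $u$ or move to a point of $\Gamma(u)$ by an arbitrary rule, which may depend on the target distribution.
\end{definition}

The rule for choosing a segment in $\U_L$ given in \cite[Section~5]{YMB} treats the leaves symmetrically, so it is of this kind. A segment may also be a single point. Hence the definition includes Metropolis--Hastings with any proposal that treats the leaves symmetrically, even if the proposal itself consists of many steps.

\begin{theorem}\label{thm:har}
Fix $p\in\{1,2,\infty\}$. For infinitely many $L$ there are a center in $\U_L$ and a number $\sigma>0$ such that every HAR chain with stationary distribution $\pi_p$ has mixing time at least $\exp(L^{1/9})$.
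\end{theorem}

\begin{proof}
Let $H$ have no edges, and form $\mu^+$ with $\mu'=\mu_H$ and $q=1$. Let $\mathcal A$ be the set of trees whose restriction to the leaves of $\mu_H$ lies in $\mathcal T_0$. By Proposition~\ref{prop:box} and Lemma~\ref{lm:transfer},
\[
\pi_p(\mathcal A)=\exp(-n\gamma+O(\Err)).
\]
Let $\rho(u)$ be the probability that $\Gamma(u)$ meets $\mathcal A$, and put $\varphi(u)=\rho(u){\bf 1}[u\notin\mathcal A]$. The stationary flow into $\mathcal A$ is at most $\int\varphi\,d\pi_p$.

Fix $r$ with $|r-1|\le\eta/2$, and fix $j$. Consider the trees of $Q_r(\mu^+)$ in which $C_j$ is condensed. Among the components below $-\tau_j+\eps_j'$ that witness this, take the one with the least leaf label. Suppose that it contains $a>K/40$ late cherries, and let $Y$ be the set of their $2a$ leaves. Any two leaves of $Y$ are joined between $-\tau_j$ and $-\tau_j+\eps_j'$. For $z\notin Y$, the value $\mu^+_{yz}$ is the same for all $y\in Y$. So the set of trees with a given $Y$ is invariant under all permutations of $Y$, and we may average $\rho$ over these permutations.

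Along a tropical line segment, the difference of any two coordinates is monotone. The signs of these differences determine the topology, so a segment meets at most $L^4$ topologies. Fix one of them, restrict it to the leaves of $\mu_H$, and permute $Y$ at random. To land in $\mathcal T_0$, at least $a-3\Delta\ge a/2$ pairs of a uniformly random perfect matching of $Y$ must be cherries of the fixed topology. That topology has at most $a$ cherries inside $Y$, so this has probability at most $2^aa^{-a/2}$. Hence the average of $\rho$ over the trees in which $C_j$ is condensed is at most $\exp(-K)$.

By Proposition~\ref{prop:box}, every tree outside $\mathcal A$ is exceptional or has a condensed clade. Lemma~\ref{lm:transfer} now gives
\[
\frac1{\pi_p(\mathcal A)}\int\varphi\,d\pi_p\le\exp(-cP/N^6).
\]
By stationarity, the flow out of $\mathcal A$ equals the flow into it. So the chain started from $\pi_p(\cdot\mid\mathcal A)$ leaves $\mathcal A$ within $k$ steps with probability at most $k\exp(-cP/N^6)$. Finally, $\pi_p(\mathcal A)=o(1)$ and $L^{1/9}=m^{8/9}\le N^{90}\ll P/N^6$.
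\end{proof}

\section{Sampling with the Asymmetric Tropical Distance}\label{sec:asym}

We close with a related family that avoids these difficulties. Let $m\ge3$. The asymmetric tropical distance, used for consensus trees by Com\u{a}neci and Joswig \cite{CJ}, is
\[
d_\triangle(\mu,u)=\sum_{x<y}(u_{xy}-\mu_{xy})-e\cdot\min(u-\mu).
\]
For a binary tree $u$, let $\kappa(u)$ be the product, over its internal nodes, of the number of pairs of leaves joined at that node. The \emph{single linkage} tree of $w\in\R^e$ is the largest ultrametric below $w$, and it can be computed with $O(m^2)$ operations.

\begin{algorithm}[ht]
\caption{Exact sampling around a tree}\label{alg:exact}
\begin{algorithmic}
\State {\bf Input:} A center $\mu\in\widetilde\U_m$ and $\sigma>0$.
\State {\bf Output:} A random tree in $\U_m$.
\State Draw independent exponential variables $\xi_{xy}$ with mean $\sigma$.
\State Compute the single linkage tree $u$ of $\mu+\xi$.
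\State \Return $u+\R{\bf 1}$.
\end{algorithmic}
\end{algorithm}

Sidrow, Bouchard-C\^ot\'e and Elliott use single linkage of independent variables for variational inference \cite{SBE}, and the density computation below is of the same kind as theirs. The point here is the form it takes when the shift $\mu$ is a tree.

\begin{proposition}
The output of Algorithm~\ref{alg:exact} has density
\[
\frac{\kappa(u)\exp(-d_\triangle(\mu,u)/\sigma)}{\binom m2\,\sigma^{m-2}} .
\]
Consequently, for every center $\mu$ and every $r>0$,
\[
\int_{\{d_\triangle(\mu,u)\le r\}}\kappa(u)\,du=\binom m2\frac{r^{m-2}}{(m-2)!}.
\]
\end{proposition}

\begin{proof}
Since $\mu$ is an ultrametric below $\mu+\xi$, we have $u\ge\mu$. Almost surely $u$ is binary. A binary tree $u$ is the single linkage tree of $w$ exactly when $w\ge u$ and, at each node, equality holds for some pair joined at that node. Almost surely these pairs are unique, and there are $\kappa(u)$ ways to choose them. So on $\{u\in\widetilde\U_m:u\ge\mu\}$ the density is
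\[
\sigma^{-(m-1)}\kappa(u)\exp\Big(-\frac1\sigma\sum_{x<y}(u_{xy}-\mu_{xy})\Big).
\]
On a coset of $\R{\bf 1}$ the sum equals $d_\triangle(\mu,u)+e\ell$, where $\ell=\min(u-\mu)\ge0$. Integrating over $\ell$ gives the first claim. This density has integral $1$ for every $\sigma$, so the second claim follows from the uniqueness of Laplace transforms.
\end{proof}

\section{Conclusion}

Tropical convexity does not make sampling tractable on the space of phylogenetic trees, even when the target is a metric ball around a known tree. For $\dtr$ and its Hausdorff measure, the Gaussian, Laplace and uniform kernels can be neither sampled nor normalized in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. For $d_\triangle$ and the weight $\kappa$, every kernel has a normalizing constant that is independent of the center. This is the property that the density estimator of \cite{YBMH} assumes.

Our lower bounds concern the worst case. The centers are very large and have finely tuned heights, and we have not optimized the exponents. It remains open whether HAR mixes rapidly around a typical center, such as a coalescent tree. It would also be interesting to know whether Theorem~\ref{thm:main} holds for the Billera--Holmes--Vogtmann metric.

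\end{document}
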